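# Cooperation can diversify without end in the continuous snowdrift game with power-law payoffs

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We follow gradual evolution, with rare mutations in an infinite population, through any number of coexisting cooperation levels
- For pairs with power-law payoffs, we find the exact threshold for assimilation from every initial state
- Below a second threshold, every initial state evolves to the same infinite hierarchy of contributors
- The number of its levels above $x$ is asymptotic to an explicit multiple of $\log^2(1/x)$

**Abstract.** In the continuous snowdrift game with quadratic payoffs, adaptive dynamics lead to one or two cooperation levels. We show that non-quadratic payoffs can give infinitely many. We consider an infinite well-mixed population with rare mutations of arbitrarily small size. Pairs of players have benefit $(x+y)^a/a$ and cost $x^b/b$, where $0<a<1$ and $b>a$. Every initial population is almost surely assimilated into one level if and only if $b\ge a2^{a-1}/(2^a-1)$. If $b\le(1+a)/2$, every initial population almost surely converges to one and the same state with infinitely many discrete levels and no pure cheaters. In that state, the number of levels above $x$ is asymptotic to $(2+a-2b)\log^2(1/x)/(4\pi^2)$ as $x\to0$, and the average payoff exceeds that at the monomorphic singular strategy. The number of levels also tends to infinity in groups of any size, for a wider class of payoffs satisfying an inequality between the curvatures of cost and benefit.

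**Keywords:** evolution of cooperation; snowdrift game; adaptive dynamics; evolutionary branching; evolutionary merging; limiting similarity

## 1. Introduction

Participants in a joint venture rarely contribute equally. A theory of continuous cooperation should explain how many kinds of contributor evolve and how different they become. Doebeli et al. (2004) showed that a uniform population playing the snowdrift game can split into high and low contributors. Sasaki and Okada (2015) analyzed the reverse process for quadratic payoffs. They found conditions under which cooperators and cheaters are assimilated into one intermediate level, and they compared social welfare between the two outcomes.

Quadratic invasion fitness, unless identically zero, has at most two zeros. The quadratic model therefore limits diversity in advance. Studies of other payoffs and population structures have mainly combined local conditions at monomorphic singular strategies with numerical work (Doebeli et al., 2004; Hauert and Doebeli, 2021; Ito et al., 2015; Luo et al., 2025). In general adaptive dynamics, the criterion for a first branching event is rigorous (Champagnat and Méléard, 2011; Geritz et al., 1998). Global convergence is known for suitable competition models when all traits are present from the outset (Jabin and Raoul, 2011). Neither result determines where a long sequence of small mutations takes a diversified population.

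Here we address this question for payoffs with constant elasticity, a standard form for public goods (e.g., Frank, 2010). We find that if disruptive selection acts at the monomorphic singular strategy, then it acts somewhere in every finite coalition of singular strategies. For pairwise interactions we identify the state that evolution then approaches and obtain its asymptotic structure.

Infinite diversity has appeared in other settings. Gaussian competition permits unlimited niche packing (Cressman et al., 2017), although infinite coexistence is structurally unstable in regular models of that kind (Gyllenberg and Meszéna, 2005). The closest precedent is in contest theory, where mixed equilibria can have countably many atoms accumulating at zero (Ewerhart, 2015; Kuang and Lu, 2026). We use the same analyticity argument for discreteness, which also appears in Sasaki and Ellner (1995). To our knowledge, the infinite hierarchy in the snowdrift game, its global attraction under small mutations, and its counting law are new.

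In Sect. 2, we define the game and the evolutionary process. In Sect. 3, we prove unbounded diversification for any group size (Theorem 1), classify the outcomes for pairs (Theorem 2 and Table 1), count the levels (Theorem 3), and compare social welfare. In Sect. 4, we discuss the scope of the results.

## 2. Models and methods

**(a) Continuous snowdrift game with power-law payoff functions**

A population state is a probability measure $\mu$ on $[0,1]$, and convergence of states is weak convergence. Groups of $n\ge2$ players form at random. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\Sigma$ be their sum. The payoff for investing $y$, the average payoff, and the invasion fitness are

$$P(\mu,y)=\mathbb E B(y+X_2+\dots+X_n)-C(y),\quad \bar P(\mu)=\int P(\mu,y)\,\mu(dy),\quad S(\mu,y)=P(\mu,y)-\bar P(\mu).$$

We write $D(y)=\partial_yS(\mu,y)$ for the selection gradient. Our main model is

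$$B(z)=z^a/a,\qquad C(x)=x^b/b,\qquad 0<a<1,\quad \beta:=b-a>0. \tag{1}$$

The units are chosen so that a lone player would invest 1. For $n=2$ and $b\le1$, the investments 1 and 0 give the matrix entries $R=2^a/a-1/b$, $T=1/a$, $S=1/a-1/b$, and $P=0$. These have the snowdrift ordering $T>R>S>P$.

In Sects. 3(a) and 3(b) we need only the following assumptions.

- **(A1)** $B(z)=\int_0^\infty(1-e^{-sz})\varrho(s)\,ds<\infty$ for a positive function $\varrho$.
- **(A2)** $C$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$, with $C'>0$ and $C'(1)\ge B'(1)$.
- **(A3)** $c(x)/B'(nx)\to0$ as $x\to0$, where $c(x)=\sup_{0\le x'<x}\frac{C(x)-C(x')}{x-x'}$.

Eq. (1) satisfies them, with $\varrho(s)=s^{-a-1}/\Gamma(1-a)$ and $c(x)\le x^{b-1}/\min(b,1)$.

Put $\varepsilon(x)=\sup_{0<x'\le x}\big(c(x')/B'(nx')\big)^{1/(n-1)}$, which tends to 0 with $x$. All co-players invest at most $x$ with probability $\mu[0,x]^{n-1}$, and $B$ is increasing and concave. Hence, for $x>0$,

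$$\mu[0,x]>\varepsilon(x)\ \Longrightarrow\ D(x)>0\ \text{ and }\ P(\mu,x')<P(\mu,x)\ \text{ for all }x'<x. \tag{2}$$

**(b) Replicator dynamics and a potential**

As is standard for partnership games (Hofbauer and Sigmund, 1998), selection increases a potential:

$$\Phi(\mu)=\frac1n\mathbb EB(\Sigma)-\mathbb EC(X_1)=\frac1n\int_0^\infty\Big[1-\big(\mathbb Ee^{-sX_1}\big)^n\Big]\varrho(s)\,ds-\mathbb EC(X_1). \tag{3}$$

The potential is continuous. It is strictly concave because Laplace transforms determine measures. Its derivative at $\mu$ in the direction $\nu-\mu$ is $\int S(\mu,y)\,\nu(dy)$.

Thus, among states on a nonempty compact set $Y\subset[0,1]$, there is a unique maximizer $\mu_Y$. It is the only state on $Y$ with $S(\mu,\cdot)\le0$ on $Y$. We call $\mu^*=\mu_{[0,1]}$ the *uninvadable state*.

For finite $Y=\{x_i\}$, every interior orbit of the replicator equation $\dot p_i=p_iS(\mu,x_i)$ converges to $\mu_Y$. Indeed, $\Phi$ is nondecreasing along the orbit, and the nonpositive quantity $\sum_i\mu_Y\{x_i\}\log p_i$ has derivative $\int S(\mu,y)\,\mu_Y(dy)\ge\Phi(\mu_Y)-\Phi(\mu)$.

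**(c) Gradual evolution and local stability**

We use the polymorphic evolution sequence (Champagnat and Méléard, 2011; Metz et al., 1996), with replicator dynamics between mutations. The *initial state* is $\mu_0=\mu_Y$ for any nonempty finite $Y$. For instance, $Y=\{0,1\}$ gives the equilibrium of the classical matrix game.

Given $\mu_j$, we draw a parent $x$ from $\mu_j$ and a mutant $y$ from a density $q(x,\cdot)$ on $[0,1]$. The mutant is established with probability $\chi(S(\mu_j,y))$, where $\chi$ is nondecreasing and $\chi(s)>0$ exactly when $s>0$. If it is established, then $\mu_{j+1}=\mu_{\operatorname{supp}\mu_j\cup\{y\}}$. Otherwise, $\mu_{j+1}=\mu_j$.

We assume that $q$ is bounded away from zero near each point $(x,x)$ with $0<x\le1$, and that $q(0,y)>0$ for all small $y>0$. Mutational steps may thus be arbitrarily small, and may shrink as quickly as we like when the parent's investment decreases.

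A state is *locally stable* if $S(\mu,\cdot)\le0$ near every positive point of its support, and also near 0 if $\mu\{0\}>0$. Since $\int S\,d\mu=0$, such a state has $S=0$ on its support. It has no atom at 0, by Eq. (2). Its support does not contain 1, because $D(1)<B'(1)-C'(1)\le0$. Therefore, $D=0$ and $D'\le0$ at every positive point of its support.

Below, $K$ denotes positive constants that may change from line to line.

## 3. Results

**(a) Limit states of gradual evolution**

**Proposition 1.** *Assume (A1)–(A3). Almost surely, the set $\Omega$ of limit points of $(\mu_j)$ is connected and consists of locally stable states.*

*Proof.* The sequence $\Phi(\mu_j)$ is bounded and nondecreasing, and $\Phi((\mu_j+\mu_{j+1})/2)\le\Phi(\mu_{j+1})$. Any limit $(\mu,\mu')$ of a subsequence of $(\mu_j,\mu_{j+1})$ thus satisfies $\Phi((\mu+\mu')/2)\le\Phi(\mu)=\Phi(\mu')$, so $\mu=\mu'$. The steps therefore tend to zero in a compact metric space, and $\Omega$ is connected.

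The function $t\mapsto\Phi((1-t)\mu+t\delta_y)$ is a polynomial of degree at most $n$ with uniformly bounded coefficients. Its slope at 0 is $S(\mu,y)$. An established mutant therefore raises $\Phi$ by at least $S(\mu,y)^2/K$. Put

$$g_j=\iint\chi(S(\mu_j,y))\,S(\mu_j,y)^2\,q(x,y)\,dy\,\mu_j(dx).$$

Then $\sum_j\mathbb Eg_j<\infty$, so $g_j\to0$ almost surely. We work on this event.

Let $\mu\in\Omega$. Along a subsequence converging to $\mu$, we have $S(\mu_j,\cdot)\to S(\mu,\cdot)$ uniformly. Since $\int|S(\mu_j,\cdot)|\,d\mu_j=0$, the function $S(\mu,\cdot)$ vanishes on $\operatorname{supp}\mu$. A small neighborhood of a positive support point has mass bounded below along the subsequence. Hence $g_j\to0$ forces $S(\mu,\cdot)\le0$ on that neighborhood.

It remains to exclude an atom at 0. Let $\Omega_0=\{\mu\in\Omega:\mu\{0\}=0\}$. For $\mu\in\Omega_0$ and $x<1$, applying Eq. (2) at the largest support point in $[0,x]$ gives $\mu[0,x]\le\varepsilon(x)$. Thus $\Omega_0$ is closed.

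If $\mu\in\Omega\setminus\Omega_0$, then Eq. (2) gives $S(\mu,y)>0$ for small $y>0$, so 0 is isolated in the support. Consequently $\mu=\mu_Y$, where $Y$ consists of 0 and finitely many closed intervals with rational endpoints. The relatively open set $\Omega\setminus\Omega_0$ is therefore countable. In a connected metric space with more than one point, every nonempty open set is uncountable. So either $\Omega=\Omega_0$, or $\mu_j\to\mu$ with $p=\mu\{0\}>0$.

In the second case, let $l_j$ be the least point with $\mu_j[0,l_j]\ge p/2$. Then $l_j\to0$. For large $j$, Eq. (2) shows that no level below $l_j$ is resident or can be established. Hence $l_j$ is eventually nondecreasing, and so eventually zero. But $\mu_j\{0\}\ge p/2$ and $S(\mu,y)>0$ for small $y>0$ contradict $g_j\to0$. ∎

**(b) Diversification without end in groups of any size**

**Theorem 1.** *Assume (A1)–(A3) and*

$$\inf_{0<x\le1}\frac{-xC''(x)}{C'(x)}>\frac1n\sup_{0<z\le n}\frac{-zB''(z)}{B'(z)}. \tag{4}$$

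*Then every finitely supported state on $(0,1]$ with $D=0$ on its support has a level at which $D'>0$. From every initial state, almost surely, all limit points of $(\mu_j)$ have infinite support, and the number of levels in $\mu_j$ tends to infinity.*

For the payoffs in Eq. (1), the condition is $a<b<1-(1-a)/n$.

*Proof.* If $D=0$ on the support, then $\mathbb EB'(\Sigma)=\mathbb EC'(X_1)>0$. By exchangeability,

$$\int xD'(x)\,\mu(dx)=\frac1n\mathbb E[\Sigma B''(\Sigma)]-\mathbb E[X_1C''(X_1)]. \tag{5}$$

This is positive by Eq. (4). Hence no finitely supported state is locally stable, and Proposition 1 shows that all limit points have infinite support. If infinitely many $\mu_j$ had at most $m$ levels, so would some limit point. ∎

**(c) Zeros of the selection gradient**

In Sects. 3(c)–(e), we take $n=2$ and the payoffs in Eq. (1). Suppose that $b<1$ and that $\mu$ is locally stable. The functions $S(z)=S(\mu,z)$ and

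$$D(z)=\int(z+y)^{a-1}\mu(dy)-z^{b-1}$$

are analytic on $\mathbb C\setminus(-\infty,0]$, and $D<0$ on $[1,\infty)$. The positive zeros of $S$ are therefore isolated. Thus

$$\mu=\sum_kp_k\delta_{x_k},\qquad 1>x_1>x_2>\dots>0,$$

where the sequence is finite or tends to 0. By Rolle's theorem, we can choose a zero $y_k$ of $D$ in each *gap* $(x_{k+1},x_k)$. Write $N(r)=\#\{k:x_k>r\}$.

A gap might contain a fitness peak that small mutations cannot reach. The next lemma excludes this.

**Lemma 1.** *In this setting, $D$ has no non-real zeros. For every level $x_k$, its zeros in $[x_k,\infty)$ are exactly $x_1,y_1,\dots,y_{k-1},x_k$, and they are simple. Consequently, $D'(x_k)<0$ for all $k$, and $\mu=\mu_{[x_*,1]}$, where $x_*=\min\operatorname{supp}\mu$.*

*Proof.* Put $u(z)=-z^{1-b}D(z)$, which tends to 1 at infinity. On the upper side of the negative axis,

$$u(-x)=e^{-i\pi b}\,(U(x)-U_0)+e^{i\pi(1-\beta)}(V(x)-V_0), \tag{6}$$

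where $U_0=\sin\pi\beta/\sin\pi a$, $V_0=\sin\pi b/\sin\pi a$, and

$$U(x)=x^{1-b}\sum_{x_j>x}p_j(x_j-x)^{a-1},\qquad V(x)=x^{-\beta}\sum_{x_j<x}p_j(1-x_j/x)^{a-1}.$$

Here we used $U_0e^{-i\pi b}+V_0e^{i\pi(1-\beta)}=-1$. As $x$ decreases through a gap, $U$ decreases from $\infty$ and $V$ increases to $\infty$. Since $\operatorname{Im}u(-x)=V\sin\pi\beta-U\sin\pi b$,

$$-x\frac{d}{dx}\operatorname{Im}u(-x)\ge\beta\sin(\pi\beta)\,V(x)>0. \tag{7}$$

Thus $u(-x)$ crosses the real axis exactly once in each gap. Call the gap *good* if the crossing value is positive, and *bad* otherwise.

Let $A(r)$ be the argument of $u(-x)$, continued as $x$ decreases from $\infty$ to $r$, with small detours above singularities and zeros. It behaves as follows.

- For $r>x_1$, it lies in $(0,\pi(1-\beta))$, and it tends to $\pi(1-\beta)$ as $r\downarrow x_1$.
- Each detour above $-x_k$ adds $\pi(1-a)$. The next gap is thus entered with argument $2\pi m-\pi b$ for some integer $m$.
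- In a good gap, $U<U_0$ and $V<V_0$ at the crossing. Hence $V<V_0$ before it and $U<U_0$ after it. By Eq. (6), $A-2\pi m$ stays in $[-\pi b,\pi(1-\beta)]$ and ends at $\pi(1-\beta)$.
- In a bad gap, $A-2\pi m$ stays negative and ends at $\pi(1-\beta)-2\pi$. This includes a crossing at zero, where the detour subtracts $\pi$.
- Below a last level, if there is one, $\operatorname{Im}u<0$, so $A-2\pi m$ stays negative.

If $n_{\rm bad}(r)$ counts the bad gaps lying entirely above $r$, it follows that

$$A(r)\le2\pi\big(N(r)-n_{\rm bad}(r)\big)+\pi(1-\beta).$$

Let $Z(r)$ count the zeros of $u$ in the slit plane with modulus greater than $r$, with multiplicity. Let $n_{\rm ex}(r)$ count those that remain after removing one zero at each $x_k$ and each $y_k$. Then $Z(r)\ge2N(r)-1+n_{\rm ex}(r)$.

The mean $J(r)=\frac1\pi\int_0^\pi\log|u(re^{i\theta})|\,d\theta$ is continuous. By the Cauchy–Riemann equations, $\pi rJ'(r)$ is the change of $\arg u$ along the semicircle of radius $r$. The argument principle on $\{|z|>r,\ \operatorname{Im}z>0\}$ gives, outside a discrete set of radii,

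$$rJ'(r)=A(r)/\pi-Z(r)\le2-\beta-2n_{\rm bad}(r)-n_{\rm ex}(r). \tag{8}$$

Suppose that $2n_{\rm bad}+n_{\rm ex}\ge2$ at some radius, and hence at all smaller radii. Then $e^{J(r)}\ge r^{-\beta}/K$ for small $r$. However, $|re^{i\theta}+y|\ge(r+y)\cos(\theta/2)$ gives

$$|u(re^{i\theta})|\le1+\big(\cos\tfrac\theta2\big)^{a-1}r^{-\beta}\int\Big(\frac r{r+y}\Big)^{1-a}\mu(dy). \tag{9}$$

The angular factor is integrable because $a>0$, and the integral over $y$ tends to zero because $\mu\{0\}=0$. By Jensen's inequality, $e^{J(r)}=o(r^{-\beta})$, a contradiction.

Hence every gap is good, and there is at most one extra zero. It cannot be non-real, since such zeros come in conjugate pairs. Each $x_k$ is a strict local maximum of $S$, so $D>0$ just to its left, while $D<0$ at large $x$. The number of zeros in $[x_k,\infty)$ is therefore odd, which excludes an extra zero there. Thus $S\le0$ on $[x_*,1]$, and the remaining claims follow. ∎

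**(d) Classify evolutionary outcomes for pairs**

The monomorphic singular strategy solves $(2x)^{a-1}=x^{b-1}$, so it is $\hat x=2^{-(1-a)/\beta}$. Define

$$b_-=\frac{1+a}2,\qquad b_+=\frac{a2^{a-1}}{2^a-1}.$$

We have $1/b_+=\int_0^1((1+s)/2)^{a-1}ds$. Since $\sqrt s<(1+s)/2<1$ on $(0,1)$, it follows that $b_-<b_+<1$. For a square-root benefit, $b_-=3/4$ and $b_+=(2+\sqrt2)/4$.

**Theorem 2.** *Let $n=2$, with the payoffs in Eq. (1). From every initial state, $\mu_j$ converges almost surely to a locally stable state. Moreover:*

*(i) If $b\le b_-$, the only locally stable state is $\mu^*$. It has infinitely many levels, accumulating only at 0, and no atom at 0.*

*(ii) If $b_-<b<b_+$, both $\delta_{\hat x}$ and the polymorphic state $\mu^*$ are locally stable. From the initial state $\mu_{\{0,\hat x\}}$, the limit is polymorphic.*

*(iii) If $b\ge b_+$, the only locally stable state is $\delta_{\hat x}$.*

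*Proof.* For $b<1$, Lemma 1 shows that a locally stable state with infinite support equals $\mu^*$. One with finite support equals $\mu_Y$ for a finite union $Y$ of intervals with rational endpoints. There are thus only countably many locally stable states, and Proposition 1 gives convergence. For $b\ge1$, the function $P(\mu,\cdot)$ is strictly concave. Every locally stable state is then monomorphic, and so equals $\delta_{\hat x}$. It remains to classify the cases with $b<1$.

(i) For a locally stable state with finite support, Eq. (5) becomes

$$\sum_kp_kx_kD'(x_k)=(b_--b)\,\mathbb E\,\Sigma^{a-1}.$$

The left side is negative by Lemma 1, which is impossible for $b\le b_-$.

(ii) Let $b_-<b<1$ and $\mu=\delta_{\hat x}$. Then $D(s\hat x)$ has the sign of

$$(1-b)\log s-(1-a)\log\frac{1+s}2 .$$

This expression is strictly concave in $\log s$, vanishes with negative slope at $s=1$, and tends to $-\infty$ as $s\to0$. So $S$ first decreases, then increases to zero at $\hat x$, and then decreases. Thus $\delta_{\hat x}$ is locally stable. It equals $\mu^*$ exactly when

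$$S(\delta_{\hat x},0)=\hat x^a\Big(\frac{2^{a-1}}b-\frac{2^a-1}a\Big)\le0,$$

that is, when $b\ge b_+$. For $b<b_+$, we have $\Phi(\mu_{\{0,\hat x\}})>\Phi(\delta_{\hat x})$. Since $\Phi(\mu_j)$ is nondecreasing, the limit from this initial state cannot be $\delta_{\hat x}$, the only monomorphic locally stable state.

(iii) Let $b_+\le b<1$, and let $\mu$ be locally stable. If $x_*>0$, then $D(x_*)=0$ gives $x_*^{b-1}\le(2x_*)^{a-1}$. So $x_*\le\hat x$ in every case. The global maximizer $\delta_{\hat x}$ is thus a state on $[x_*,1]$, and Lemma 1 gives $\mu=\mu_{[x_*,1]}=\delta_{\hat x}$. ∎

**(e) How many cooperation levels coexist**

**Theorem 3.** *Let $n=2$, with the payoffs in Eq. (1) and $b\le(1+a)/2$. The limit state $\mu^*$ satisfies, as $x\to0$,*

$$\mu^*[0,x]\sim\frac{\Gamma(1-a)}{\Gamma(1-b)\,\Gamma(1+b-a)}\,x^{\,b-a}, \tag{10}$$

$$N(x)\sim\frac{2+a-2b}{4\pi^2}\,\log^2\frac1x. \tag{11}$$

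*In particular, $\log(1/x_k)\sim2\pi\sqrt{k/(2+a-2b)}$. Also, $x_{k+1}/x_k\to1$.*

To prove Eq. (11), we determine the size of $D$ on the imaginary axis and compare it with its size on the negative axis. The difference measures the density of levels. We shall use the following elementary fact twice.

**Lemma 2.** *Let $f$ be analytic on $\{|z|<r_0,\ \operatorname{Im}z>0\}$. Suppose that it extends continuously to $(-r_0,r_0)\setminus\{0\}$, except at isolated points near which $\operatorname{Im}f$ is bounded and $\operatorname{Re}f$ grows at most logarithmically. Suppose also that the boundary values of $\operatorname{Im}f$ are bounded and that $\int_0^\pi|\operatorname{Re}f(re^{i\theta})|\,d\theta=o(1/r)$. Then $\operatorname{Im}f$ is bounded near 0, and for small $r=|z|$,*

$$|f^{(m)}(z)|\le K(\operatorname{Im}z)^{-m}\ \ (m=1,2),\qquad|f(re^{i\theta})-f(ir)|\le K\log\frac2{\sin\theta}, \tag{12}$$

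$$\int_r^{er}\operatorname{Re}f(-x)\,\frac{dx}x=\operatorname{Re}f(ir)+O(1). \tag{13}$$

*Proof.* Eq. (12) holds for any analytic function with bounded imaginary part, by interior estimates and integration along the arc. It therefore holds for

$$f_0(z)=\frac1\pi\int_{-r_0}^{r_0}\frac{\operatorname{Im}f(x)}{x-z}\,dx,$$

whose circular means in absolute value are consequently $O(\log(1/r))$. By reflection, $f-f_0$ extends analytically to a punctured disc. The exceptional boundary points are removable because the imaginary part is bounded there. The circular means of $|\operatorname{Re}(f-f_0)|$ are $o(1/r)$, so all Laurent coefficients of negative index vanish. Hence $\operatorname{Im}f$ is bounded near 0, and Eq. (12) holds for $f$.

For Eq. (13), apply Cauchy's theorem to $f(z)/z$ on $\{r<|z|<er,\ \pi/2<\arg z<\pi\}$ and take real parts. The arcs contribute only integrals of $\operatorname{Im}f$. ∎

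*Proof of Theorem 3.* Write $\mu=\mu^*$. We have $S\le0$ on $(0,\infty)$ and $S(0)=0$.

*Step 1: the distribution of investments.* Put

$$t_k=\log x_k,\qquad\lambda=\sum_kp_kx_k^{-\beta}\delta_{t_k},\qquad\kappa(t)=e^{-bt}\,\frac{(1+e^t)^a-1}a.$$

Then $w:=\kappa*\lambda$ satisfies $w(t)=e^{-bt}S(e^t)+1/b\le1/b$, with equality at every $t_k$. Since $\kappa>0$, the $\lambda$-mass of unit intervals is uniformly bounded.

We use the Fourier transform in log investment, as Kuang and Lu (2026) do for contests. The function $\kappa$ and its derivatives decay exponentially, and the beta integral gives

$$\hat\kappa(\eta)=\int\kappa(t)e^{-i\eta t}dt=\frac{\Gamma(1-b-i\eta)\,\Gamma(\beta+i\eta)}{(b+i\eta)\,\Gamma(1-a)}.$$

For $\eta>0$, the argument of $\Gamma(\sigma+i\eta)$ increases with $\sigma>0$. It increases by less than $\pi/2$ from $\sigma=\beta$ to $\sigma=\beta+1$. Our hypothesis gives $\beta\le1-b<\beta+1$, so $\arg\hat\kappa(\eta)\in(-\pi,0)$. Hence $-\eta\operatorname{Im}\hat\kappa(\eta)>0$ for all $\eta\ne0$.

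Let $\lambda_L$ be the restriction of $\lambda$ to $[-L,0]$. We have $\int w'\,d\lambda_L=0$, and the contribution to this integral from $\kappa'*(\lambda-\lambda_L)$ is bounded uniformly in $L$. Thus

$$\frac1{2\pi}\int-\eta\operatorname{Im}\hat\kappa(\eta)\,|\hat\lambda_L(\eta)|^2d\eta=\iint\kappa'(t-s)\,\lambda_L(dt)\lambda_L(ds)=O(1).$$

If $\hat\psi$ is smooth and compactly supported away from 0, this bounds $\psi*\lambda_L$ in $L^2$. So $\psi*\lambda$ is in $L^2$. Being Lipschitz, it tends to zero at $-\infty$.

Consider a vague limit of translates $\lambda(\cdot+s_j)$ with $s_j\to-\infty$. Its Fourier transform is supported at 0, and its mass on unit intervals is bounded. It is therefore $\ell\,dt$ for some $\ell\ge0$, and $w(s_j+\cdot)\to\ell\hat\kappa(0)$ locally uniformly. If $\ell>0$, there are points $t_k$ near $s_j$, so $\ell\hat\kappa(0)=1/b$.

The limit values of $w$ at $-\infty$ thus lie in $\{0,1/b\}$. Since $w$ is continuous and $w(t_k)=1/b$, only $1/b$ occurs. Hence the translates converge to $\ell\,dt$ with $\ell=\Gamma(1-a)/(\Gamma(1-b)\Gamma(\beta))$. This gives $x_{k+1}/x_k\to1$ and $x^{-\beta}\mu[0,x]\to\ell/\beta$, which is Eq. (10).

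Since $\mu[0,x]\le Kx^\beta$ and $\beta<1-a$, Eq. (9) now gives the first bound in

$$|u(re^{i\theta})|\le K\big(\cos\tfrac\theta2\big)^{a-1},\qquad\int_r^{er}|u(-x)|\,\frac{dx}x\le K. \tag{14}$$

The second follows in the same way from $\int_r^{er}|x-y|^{a-1}dx/x\le K(r+y)^{a-1}$.

*Step 2: factoring out the levels.* The function $S$ is bounded on $|z-1|<1$, so the Blaschke condition gives $\sum x_k<\infty$. By Lemma 1, we can write on the upper half-plane

$$u=\Pi^2e^h,\qquad\Pi(z)=\prod_k\frac{z-x_k}{z+x_k},\qquad h(\infty)=0.$$

The proof of Lemma 1 gives the boundary values, for $x>0$:

$$\operatorname{Im}h(x)=\pi Z(x)-2\pi N(x)\in\{-\pi,0\},\qquad\operatorname{Im}h(-x)=A(x)-2\pi N(x)\in[-\pi b,\pi(1-\beta)]. \tag{15}$$

By Eqs. (8) and (15), $rJ'(r)$ is bounded. Together with Eq. (14), this shows that the circular means of $\big|\log|u|\big|$ are $O(\log(1/r))$. Those of $\big|\log|\Pi|\big|$ are at most $K\sum_k\min(x_k/r,r/x_k)=o(1/r)$. Lemma 2 therefore applies to $h$, and $\operatorname{Im}h$ is bounded on the whole half-plane. Poisson's formula gives

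$$r\frac d{dr}\operatorname{Re}h(ir)=\frac1\pi\int_0^\infty\big[\operatorname{Im}h(-x)-\operatorname{Im}h(x)\big]\frac{2xr^2\,dx}{(x^2+r^2)^2}\in[-b,\,2-\beta].$$

Put $G(z)=zD(z)$. Since $|\Pi(ir)|=1$, we obtain

$$M(r):=|G(ir)|=r^be^{\operatorname{Re}h(ir)},\qquad0\le\frac{d\log M}{d\log r}\le2+a. \tag{16}$$

We measure the local density of levels by

$$\xi(r)=\sum_k\frac{4rx_k}{r^2+x_k^2}.$$

It satisfies $|r\xi'|\le\xi$, and $\xi(r)\to\infty$ as $r\to0$ by Step 1. For $0\le\theta\le\pi/2$, the inequality $\log\frac{1-v}{1+v}\le-2v$ gives

$$|\Pi(re^{i\theta})|^2=|\Pi(re^{i(\pi-\theta)})|^{-2}\le e^{-\xi(r)\cos\theta}.$$

On the ray $\arg z=3\pi/4$, Eqs. (12) and (14) now give $r^{-b}M(r)e^{\xi(r)/\sqrt2}\le K$. By Eq. (16),

$$\xi(r)=O(\log(1/r)). \tag{17}$$

In the right half-plane, Eq. (12) gives

$$|G(re^{i\theta})|\le M(r)\,(2/|\sin\theta|)^Ke^{-\xi(r)\cos\theta}. \tag{18}$$

For $|\arg z|\le\pi/4$, average the subharmonic function $\log|G|$ over the disc of radius $r/10$ about $z$, where $r=|z|$. On this disc $\cos\theta\ge1/2$ and $\xi\ge0.9\,\xi(r)$, so $|G(z)|\le KM(r)e^{-0.45\xi(r)}$. For small $r$, there is a level in $[0.9r,r]$, at which $S=0$. Integrating $D$ from that level yields

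$$|G(z)|+|S(z)|\le KM(r)e^{-0.4\,\xi(r)}\qquad(|\arg z|\le\pi/4). \tag{19}$$

*Step 3: asymptotics on the imaginary axis.* Write $\vartheta=z\,d/dz$ and $\xi=\xi(r)$. We have

$$\Lambda(z):=\frac{\vartheta G}G=\sum_k\frac{4x_kz}{z^2-x_k^2}+b+\vartheta h.$$

In the sector $\pi/4\le\arg z\le\pi/2$, we have $|z^2-x_k^2|\ge(r^2+x_k^2)/\sqrt2$. With Eq. (12), this gives $\Lambda=O(\xi)$ and $\vartheta\Lambda=O(\xi)$ there. Also, $\Lambda(ir)=-i\xi+O(1)$. Hence, for fixed $\tau\ge0$ and $r\to0$,

$$G(ire^{-i\tau/\xi})/G(ir)\to e^{-\tau},\qquad\Lambda(ire^{-i\tau/\xi})/\xi\to-i. \tag{20}$$

By Eq. (18), the first ratio is bounded in modulus by $Ke^{-\tau/2}$ for $0\le\tau\le\pi\xi/4$. Dominated convergence and Eq. (19) give

$$S(ir)=S(re^{i\pi/4})+i\int_0^{\pi/4}G(ire^{-i\phi})\,d\phi\ \sim\ \frac{i\,G(ir)}{\xi}. \tag{21}$$

Next, define

$$Q(z)=(\vartheta+1-b)\sum_k\frac{p_kx_k^a}{z+x_k}.$$

This function is meromorphic on $\mathbb C\setminus\{0\}$, with double poles at the points $-x_k$. Two elementary identities connect it to $D$:

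$$(\vartheta+1-a)(z+y)^{a-1}=(1-a)y(z+y)^{a-2},\qquad\int_0^1\frac{(1-a)y(sz+y)^{a-2}}{(1-s)^a}\,ds=\frac{y^a}{z+y}.$$

Since $\vartheta+1-b$ annihilates the cost term $z^{b-1}$, they imply

$$zQ(z)=\int_0^1(1-s)^{-a}\,(\vartheta\tilde S)(sz)\,\frac{ds}s,\qquad\tilde S=(\vartheta-a)(\vartheta-b)S.$$

Take $z=ir$. By Eq. (14) and Cauchy's estimates, the integrand is $O(|s|^{b-1})$ at 0. We may deform the path into the segment from 0 to $e^{-i\pi/4}$, followed by the unit arc to 1.

On the segment, $\tilde S=(\Lambda-a-b)G+abS$ is $O(M(r))$, by Eq. (19) and the monotonicity of $M$. After integration by parts, the segment thus contributes $O(M(r))$. On the arc, $\vartheta\tilde S=(\Lambda^2+O(\xi))G$. By Eq. (20) and the same domination as before, the arc contributes

$$i\int_0^{\pi/4}(1-e^{-i\phi})^{-a}(\vartheta\tilde S)(ire^{-i\phi})\,d\phi\ \sim\ -i\,e^{-i\pi a/2}\,\Gamma(1-a)\,\xi^{1+a}G(ir).$$

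The arc dominates, so

$$Q(ir)\sim-e^{-i\pi a/2}\,\Gamma(1-a)\,\xi^{1+a}\,G(ir)/r. \tag{22}$$

*Step 4: the exponent of $M$.* Consider

$$W(z)=-S(z)\,Q(-z).$$

Pairing zeros with reflected poles is familiar from least-squares rational approximation (Meier and Luenberger, 1967). Here the double zeros of $S$ cancel the double poles of $Q(-z)$. Thus $W$ is analytic on the slit plane and real on the positive axis, and

$$W(x_k)=-\tfrac12p_kx_k^{1+a}D'(x_k)>0.$$

We have $|W(z)|\le K|\operatorname{Im}z|^{-2}$ for $|z|\le1$. By subharmonicity, $|W(z)|\le K|z|^{-2}$ for small $z$ with $\operatorname{Re}z\ge0$. Since $Q(-ir)=\overline{Q(ir)}$, the unknown phase of $G(ir)$ cancels between Eqs. (21) and (22):

$$W(ir)\sim e^{i\pi(1+a)/2}\,\Gamma(1-a)\,\xi^a\,M(r)^2/r. \tag{23}$$

Let $J_W(r)$ be the mean of $\log|W|$ over the right semicircle of radius $r$. By Eq. (23), $W(\pm ir)\ne0$ for $r$ below some $r_0$, and continuous branches of their arguments converge as $r\to0$. The argument principle gives

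$$rJ_W'(r)=-\#\{\text{zeros of }W\text{ with }\operatorname{Re}z>0,\ r<|z|<r_0\}+O(1).$$

Infinitely many zeros would force $J_W(r)/\log(1/r)\to\infty$, contrary to the growth bound. So $W$ has no zeros in a small right half-disc. There it has a logarithm that is real on the positive axis, because $W(x_k)>0$. By Eq. (23),

$$\operatorname{Im}\log W(\pm ir)\to\pm\pi\gamma/2\qquad\text{for some }\gamma\in1+a+4\mathbb Z.$$

It follows that $rJ_W'(r)\to\gamma$. With the growth bound, this shows that the semicircular means of $\big|\log|W|\big|$ are $O(\log(1/r))$. Lemma 2, applied to $\log W(-iz)$, gives

$$\int_r^{er}\log|W(ix)|\,\frac{dx}x=J_W(r)+O(1)=(\gamma+o(1))\log r.$$

By Eqs. (16), (17), and (23), the left side is $2\log M(r)-\log r+o(\log(1/r))$. Hence $\log M(r)/\log r$ converges to a member of $1+a/2+2\mathbb Z$. By Eq. (16), the limit lies in $[0,2+a]$, which contains only one such number. Therefore,

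$$\operatorname{Re}h(ir)=\log M(r)-b\log r\sim(1+a/2-b)\log r. \tag{24}$$

*Step 5: counting the levels.* The interval $[r,er]$ meets $O(\xi(r))$ gaps. By Eq. (10), $V(x)\ge x^{-\beta}\mu[0,x)\ge1/K$ for small $x$. By Eq. (7), the set of $x\in[r,er]$ with $|u(-x)|<\delta$ thus has logarithmic length at most $\min(1,K\xi(r)\delta)$. This bounds the negative part of $\log|u|$, and Eq. (14) bounds the positive part:

$$\int_r^{er}\log|u(-x)|\,\frac{dx}x=O(\log\xi(r))=o(\log(1/r)).$$

Insert $u=\Pi^2e^h$, put $r=e^t$, and use Eqs. (13) and (24). As $t\to-\infty$,

$$\sum_k\omega(t-t_k)\sim(1+a/2-b)\,|t|,\qquad\text{where }\ \omega(t)=2\int_t^{t+1}\log\Big|\coth\frac s2\Big|\,ds.$$

The function $\omega$ is bounded, decays exponentially, and has integral $\pi^2$. By Eq. (17), a unit interval at $t$ contains $O(1+|t|)$ of the points $t_k$. Integrating over $[-L,0]$ therefore gives

$$\pi^2N(e^{-L})+O(L)\sim(1+a/2-b)\,L^2/2.$$

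This is Eq. (11). Setting $x=x_k$ gives the formula for $\log(1/x_k)$. ∎

**(f) How diversification affects social welfare**

**Proposition 2.** *Let $n\ge2$, with the payoffs in Eq. (1). Among the states whose selection gradient vanishes at every positive point of the support, $\mu^*$ has strictly the highest average payoff. In particular, for $n=2$ and $b<b_+$, we have $\bar P(\mu^*)>\bar P(\delta_{\hat x})$.*

*Proof.* For such a state, $\int xD(x)\,\mu(dx)=0$ and exchangeability give $(a/n)\,\mathbb EB(\Sigma)=b\,\mathbb EC(X_1)$. Substitution in Eq. (3) and in $\bar P=\mathbb EB(\Sigma)-\mathbb EC(X_1)$ gives

$$\bar P(\mu)=\frac{nb-a}{b-a}\,\Phi(\mu).$$

The state $\mu^*$ belongs to this class and is the unique maximizer of $\Phi$. ∎

## 4. Discussion

The assimilation found by Sasaki and Okada (2015) holds globally for pairs with power-law payoffs exactly when $b\ge b_+$. For $b\le b_-$, the classical mixture of cooperators and cheaters also disappears, but it is replaced by an infinite hierarchy. In the limit everyone contributes, there is no lowest contribution, and the ratios of neighboring contributions tend to one. Arbitrarily small mutations suffice to approach this state from any initial state, and it yields a higher average payoff than the uniform singular strategy.

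Unbounded diversification requires no fine tuning of the exponents or of the group size, since Eq. (4) is an inequality. It does use singular marginal payoffs at zero investment, so it does not conflict with the structural instability of infinite coexistence in regular models. The effect remains visible when the singularity is excluded. In the setting of Theorem 3, restrict investments to $[\delta,1]$, where the payoffs are analytic. The uninvadable state $\mu_{[\delta,1]}$ then has finitely many levels. By continuity of $\Phi$, it converges to $\mu^*$ as $\delta\to0$, so its number of levels tends to infinity.

The spacing $\log(1/x_k)\sim\text{const}\cdot\sqrt k$ resembles the clustering of nodes in rational approximation near a singularity (Trefethen et al., 2021). One interpretation is that the population approximates the marginal cost $x^{b-1}$ by a positive mixture of the marginal benefits $(x+x_k)^{a-1}$.

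Several questions remain open. For $b_-<b<b_+$, we have proved dependence on the initial state but have not counted the levels of $\mu^*$. For $n>2$, we have proved unbounded diversification but neither uniqueness of the limit nor a counting law. Finally, our population is infinite and mutations are rare. The low levels have small frequencies and experience weak selection, so it would be useful to know how many of them a finite population can sustain.

## References

Champagnat, N., Méléard, S., 2011. Polymorphic evolution sequence and evolutionary branching. Probab. Theory Relat. Fields 151, 45–94.

Cressman, R., Halloway, A., McNickle, G.G., Apaloo, J., Brown, J.S., Vincent, T.L., 2017. Unlimited niche packing in a Lotka–Volterra competition game. Theor. Popul. Biol. 116, 1–17.

Doebeli, M., Hauert, C., Killingback, T., 2004. The evolutionary origin of cooperators and defectors. Science 306, 859–862.

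Ewerhart, C., 2015. Mixed equilibria in Tullock contests. Econ. Theory 60, 59–71.

Frank, S.A., 2010. A general model of the public goods dilemma. J. Evol. Biol. 23, 1245–1250.

Geritz, S.A.H., Kisdi, É., Meszéna, G., Metz, J.A.J., 1998. Evolutionarily singular strategies and the adaptive growth and branching of the evolutionary tree. Evol. Ecol. 12, 35–57.

Gyllenberg, M., Meszéna, G., 2005. On the impossibility of coexistence of infinitely many strategies. J. Math. Biol. 50, 133–160.

Hauert, C., Doebeli, M., 2021. Spatial social dilemmas promote diversity. Proc. Natl. Acad. Sci. USA 118, e2105252118.

Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and Population Dynamics. Cambridge University Press.

Ito, K., Ohtsuki, H., Yamauchi, A., 2015. Relationship between aggregation of rewards and the possibility of polymorphism in continuous snowdrift games. J. Theor. Biol. 372, 47–53.

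Jabin, P.-E., Raoul, G., 2011. On selection dynamics for competitive interactions. J. Math. Biol. 63, 493–517.

Kuang, Z., Lu, J., 2026. Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

Luo, J., Lin, D., Chen, X., Szolnoki, A., 2025. Evolutionary dynamics of continuous public goods games in structured populations. arXiv:2504.06769.

Meier, L., Luenberger, D., 1967. Approximation of linear constant systems. IEEE Trans. Autom. Control 12, 585–588.

Metz, J.A.J., Geritz, S.A.H., Meszéna, G., Jacobs, F.J.A., van Heerwaarden, J.S., 1996. Adaptive dynamics, a geometrical study of the consequences of nearly faithful reproduction. In: Stochastic and Spatial Structures of Dynamical Systems. North-Holland, 183–231.

Sasaki, A., Ellner, S., 1995. The evolutionarily stable phenotype distribution in a random environment. Evolution 49, 337–350.

Sasaki, T., Okada, I., 2015. Cheating is evolutionarily assimilated with cooperation in the continuous snowdrift game. BioSystems 131, 51–59.

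Trefethen, L.N., Nakatsukasa, Y., Weideman, J.A.C., 2021. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. Numer. Math. 147, 227–254.

**Tables**

| | Conditions | Almost sure limit | Title |
|---|---|---|---|
| i | $a<b\le b_-$ | The infinite hierarchy $\mu^*$, from every initial state | Diversification without end |
| ii | $b_-<b<b_+$ | Monomorphic or polymorphic, depending on the initial state when mutations are small | Multistability |
| iii | $b\ge b_+$ | The single level $\hat x$, from every initial state | Assimilation |

**Table 1.** Scenarios of gradual evolution for pairs with the payoffs in Eq. (1), where $b_-=(1+a)/2$ and $b_+=a2^{a-1}/(2^a-1)$.
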